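# On the number of Mirror-Prox iterations needed to generate a cut in Chubanov's method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Mirror-Prox Basic Procedure of Zhang and Roos finds a solution of $Ax=0$, $x>0$, a certificate of infeasibility or a cut within $2n^{3/2}$ iterations. We ask how many iterations it really needs. For step size $\frac12$ and the start at the centers of the simplex and the ball, the worst case turns out to be $\Theta(n^{5/4})$. If one more running sum of the same iterates is tested for positivity, then $18n$ iterations suffice. This order is optimal. A deterministic Basic Procedure for real matrices that accesses $A$ only through products with the projection onto its null space needs $\Omega(n)$ products in a worst-case call. A randomized one needs $\Omega(n/\sqrt{\log n})$.

**Keywords:** Chubanov's method, Basic Procedure, mirror-prox method, worst-case complexity, lower bounds

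## 1 Introduction

Let $A$ be an $m\times n$ matrix of rank $m$, with $n\ge2$. Our subject is the problem

$$\text{find } x\in\mathbf R^n \text{ such that } Ax=0,\ x>0. \tag{1}$$

Chubanov's method [5] solves it by repeatedly calling a Basic Procedure (BP), which works with the orthogonal projection $P$ onto the null space of $A$. A call ends with

(i) a solution of (1), or

(ii) a certificate that (1) is infeasible, or

(iii) a cut $x_k\le\frac12$, valid for all solutions of (1) in the unit cube.

After a cut, the Main Algorithm rescales $A$. If $A$ is an integer matrix of bit size $L$, there are $O(nL)$ calls.

A call of Chubanov's BP takes $O(n^4)$ time, which he reduced to $O(n^3)$ in an amortized sense. Peña and Soheili [11, 12] gave a BP that uses $O(n^{3/2})$ products with $P$, and Gutman [6] improved some of their schemes for null spaces of small dimension. Zhang and Roos [17] combined the cuts of Roos [13] with Nemirovski's Mirror-Prox method [10]. Their Mirror-Prox Basic Procedure (MPBP) needs at most $2n^{3/2}$ iterations. We know of no better bound in terms of $n$ for a deterministic first-order BP.

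The exponent $3/2$ is obtained by solving a bilinear game to accuracy $n^{-3/2}$. But the MPBP does not have to solve this game. It stops as soon as the average of its iterates yields a positive vector or a cut. We ask how long both events can be postponed, and whether another procedure can do better. Throughout, the MPBP has step size $\frac12$ and starts at $(\mathbf 1/n,0)$, as in Theorem 6.4 and Lemma 7.1 of [17].

Our first result is that the worst-case number of iterations is $\Theta(n^{5/4})$. The upper bound is $14n^{5/4}$ (Theorem 4.4). It is attained, up to a constant factor, by an example in which a peak travels through the entries of the iterates (Theorem 5.3).

Such a peak disappears under a second averaging. Our second result is that the MPBP stops within $18n$ iterations if it also tests the running sum of its primal candidates (Theorem 4.5). Every call then takes $O(n^3)$ time.

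Since $n$ products reveal all of $P$, the point of this bound is that the procedure stores only a few vectors and spends $O(n)$ further operations per product. Our third result is that unlimited storage and computation do not help. Over real matrices, every deterministic BP that sees only products with $P$ needs $\Omega(n)$ of them (Theorem 6.2). Randomization saves at most a factor $O(\sqrt{\log n})$ (Theorem 6.3).

There is related work on the underlying game. Accuracy $\varepsilon$ can be reached with $\tilde O(\varepsilon^{-2/3})$ products [7], which for $\varepsilon=n^{-3/2}$ is no better than reading $P$. Randomized methods that sample rows and columns reach this accuracy in $\tilde O(n^3)$ time [4]. Lower bounds for such games are proved in [9], and for randomized methods in [16]. They do not apply directly to a BP, which may return a cut without solving the game.

Sections 2 and 3 recall the cuts and the MPBP. Section 4 contains the upper bounds, Section 5 the example, and Section 6 the general lower bounds. Section 7 closes with some remarks.

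## 2 Preliminaries

We write $\mathcal L$ for the null space of $A$, $\mathrm{Id}$ for an identity matrix, and $Q=\mathrm{Id}-P$ for the projection onto $\mathcal L^\perp$. The all-one vector is $\mathbf 1$ and the unit vectors are $e_i$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We put $v^+=\max(v,0)$, $v^-=\min(v,0)$ and $\delta(v,w)=\frac12\|v-w\|^2$. The unit simplex is $\Delta$ and the unit ball is $\mathcal B$, with Euclidean projections $\Pi_\Delta$ and $\Pi_{\mathcal B}$.

If $v\in\mathcal L^\perp$ and $v_k\neq0$, then every $x\in\mathcal L\cap[0,1]^n$ satisfies the cut [13]

$$x_k\le\sigma_k(v):=\mathbf 1^T\left(\frac{v}{-v_k}\right)^+.$$

Let $\sigma(v)$ be the smallest of these numbers, with $\sigma(0)=\infty$. If $\sigma(v)=0$, then $v$ certifies that (1) is infeasible. The next lemma is Chubanov's criterion for a cut, stated in terms of $\sigma$.

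**Lemma 2.1** *If $0\ne y\ge0$ and $2\sqrt n\,\|Py\|\le\|y\|_\infty$, then $\sigma(Qy)\le\frac12$.*

**Proof:** Let $z=Py$, $v=y-z$ and $y_k=\|y\|_\infty$. Then $v_k>0$ and

$$2\|v^-\|_1\le2\sum_{j\ne k}|z_j|\le y_k-2|z_k|\le v_k.\qquad\square$$

## 3 The Mirror-Prox Basic Procedure

Algorithm 1 is the procedure of [17], written with sums in place of averages. Without the parts in brackets it is the MPBP. With them we call it the *twice-averaged* MPBP.

> **Algorithm 1**
>
> 1. Initialize $\gamma=\frac12$, $y_0=\mathbf 1/n$, $u_0=Y_0=U_0=0$ [and $X_0=0$].
> 2. For $k=0,1,\dots$ do steps 3–6.
> 3. $\hat y_k=\Pi_\Delta(y_k-\gamma Pu_k)$ and $\hat u_k=\Pi_{\mathcal B}(u_k+\gamma Py_k)$.
> 4. $y_{k+1}=\Pi_\Delta(y_k-\gamma P\hat u_k)$ and $u_{k+1}=\Pi_{\mathcal B}(u_k+\gamma P\hat y_k)$.
> 5. $Y_{k+1}=Y_k+\gamma\hat y_k$ and $U_{k+1}=U_k+\gamma\hat u_k$ [and $X_{k+1}=X_k+U_{k+1}$].
> 6. Stop if $\sigma(QY_{k+1})\le\frac12$, or $PY_{k+1}>0$, or $U_{k+1}>0$ [or $X_{k+1}>0$].

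The vectors $u_k,\hat u_k,U_k,X_k$ lie in $\mathcal L$, so each stop yields (i), (ii) or (iii). The remaining tests in [17] need no separate treatment. A dual solution obtained from $Y_k$ has $\sigma=0$, we always have $QU_k=0$, and the initial tests on $y_0$ are the tests on $Y_1=\gamma y_0$. An iteration costs a bounded number of products with $P$ and $O(n)$ further operations [17, Section 7].

We use the standard Mirror-Prox inequality [17, Lemma 6.3]. With $z_k=(y_k,u_k)$, it states that

$$\gamma\,(\hat y_k^TPu-y^TP\hat u_k)\le\delta(z,z_k)-\delta(z,z_{k+1})\quad\text{for all } z=(y,u)\in\Delta\times\mathcal B. \tag{2}$$

## 4 Upper bounds for the number of iterations

### 4.1 An energy inequality

In this subsection we assume that the MPBP does not stop in its first $T$ iterations, and that $1\le K\le T$. We define

$$\epsilon_K=\|y_K-\hat y_{K-1}\|,\qquad D_K=\epsilon_1^2+\dots+\epsilon_K^2.$$

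**Lemma 4.1** *We have $u_K=PY_K$, and*

$$\|u_K\|\ge\frac{K}{4n^{3/2}},\qquad \Big\|\sum_{K=1}^Ty_K\Big\|_\infty\le4\sqrt n\,\|u_T\|+\sum_{K=1}^T\epsilon_K. \tag{3}$$

**Proof:** Some entry $U_{K,i}$ is nonpositive. Summing (2) with $z=(e_i,0)$ gives $\|z_K-z\|\le\|z_0-z\|<1$. So $u_K$ is interior to $\mathcal B$, and the projection that defines it is inactive. This holds for every $K\le T$, whence $u_K=PY_K$.

Lemma 2.1 now gives $\|Y_K\|_\infty<2\sqrt n\,\|u_K\|$. Both inequalities follow, because $\mathbf 1^TY_K=K/2$ and $\sum_{k<T}\hat y_k=2Y_T$. □

The next lemma compares $u_K$ with a point that moves at constant speed. Drifting iterates also appear in infeasibility detection for primal-dual methods [1].

**Lemma 4.2** *Let $p\in\mathcal L$ be such that $g(y'):=p^Ty'-\|p\|^2\ge0$ for all $y'\in\Delta$. Then every $y\in\Delta$ satisfies*

$$\frac1{2n}+\frac12\|y_K\|^2+\frac12\|u_K-K\gamma p\|^2+\frac38D_K\le y^Ty_K+U_K^T(y-p).$$

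**Proof:** Fix $k<K$, and put $d=\hat y_k-y_k$ and $d'=y_{k+1}-\hat y_k$. The optimality conditions of the two projections onto $\Delta$ give

$$\begin{aligned}\gamma\hat u_k^T(y_{k+1}-y)&\le\delta(y,y_k)-\delta(y,y_{k+1})-\delta(y_k,y_{k+1}),\\ -\gamma u_k^Td'&\le\delta(y_k,y_{k+1})-\tfrac12\|d\|^2-\tfrac12\|d'\|^2.\end{aligned}$$

Their sum is

$$\gamma\hat u_k^T(\hat y_k-y)+\gamma(\hat u_k-u_k)^Td'\le\delta(y,y_k)-\delta(y,y_{k+1})-\tfrac12\|d\|^2-\tfrac12\|d'\|^2. \tag{4}$$

Let $w_k=u_k-k\gamma p$, $b=w_{k+1}-w_k$ and $r=\hat u_k-u_{k+1}$. Lemma 4.1 gives $b=\gamma(P\hat y_k-p)$. Since $\Pi_{\mathcal B}$ is nonexpansive, $\|r\|\le\gamma\|d\|$. From $\hat u_k=w_{k+1}+r+(k+1)\gamma p\in\mathcal L$ we obtain

$$\gamma\hat u_k^T(\hat y_k-p)=\hat u_k^Tb=\tfrac12\|w_{k+1}\|^2-\tfrac12\|w_k\|^2+\tfrac12\|b+r\|^2-\tfrac12\|r\|^2+(k+1)\gamma^2g(\hat y_k).$$

From $\hat u_k-u_k=b+r+\gamma p$ and $p^Td'=g(y_{k+1})-g(\hat y_k)$ we obtain

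$$\gamma(\hat u_k-u_k)^Td'\ge-\tfrac12\|b+r\|^2-\tfrac12\gamma^2\|d'\|^2-\gamma^2g(\hat y_k).$$

Substitution into (4), with $\gamma=\frac12$ and $g\ge0$, yields

$$\tfrac12\|w_{k+1}\|^2-\tfrac12\|w_k\|^2+\tfrac38\epsilon_{k+1}^2\le\delta(y,y_k)-\delta(y,y_{k+1})+\gamma\hat u_k^T(y-p).$$

Now sum over $k<K$, and use $\delta(y,y_0)-\delta(y,y_K)=y^Ty_K-\frac1{2n}-\frac12\|y_K\|^2$. □

**Corollary 4.3** *Let $y^*$ minimize $\|Py\|$ over $\Delta$. Then*

$$U_K+y_K\ge\Big(\frac1n+\frac12\|u_K\|^2+\frac38D_K\Big)\mathbf 1, \tag{5}$$

$$\frac12\|y_K\|^2+\frac38D_K\le y_K^Ty^*. \tag{6}$$

**Proof:** For (5), take $p=0$ and $y=e_i$, and use $\|y_K\|^2\ge1/n$. For (6), take $y=y^*$ and $p=Py^*$. Then $g\ge0$ is the optimality condition for $y^*$, and $U_K^T(y^*-p)=0$. □

### 4.2 The original procedure

By (5), $U_K$ can fail to be positive only if $y_K$ has a large entry. By (6), such entries cannot keep occurring unless the sum of the $y_K$ has a large entry too. That in turn produces a cut.

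**Theorem 4.4** *The MPBP in Algorithm 1 stops after at most $14n^{5/4}$ iterations.*

**Proof:** Let $T_0=\lceil12n^{5/4}\rceil$ and $T_1=\lfloor14n^{5/4}\rfloor$. Since $n\ge2$, we have $T_1-T_0\ge n^{5/4}$. Suppose that there is no stop in the first $T_1$ iterations. For $T\le T_1$ put $H_T=\sum_{K=1}^T\|u_K\|^4$.

Each $U_K$ has a nonpositive entry, so (5) gives $\|y_K\|\ge\frac12\|u_K\|^2$. We insert this into (6), sum over $K$, and apply (3):

$$\frac18H_T+\frac38\sum_{K=1}^T(T-K+1)\epsilon_K^2\le4\sqrt n\,\|u_T\|+\sum_{K=1}^T\epsilon_K.$$

We have $\epsilon-\frac38j\epsilon^2\le\frac2{3j}$ for $j\geq1$, and $1+\ln T\le5n^{1/4}$. Hence

$$H_T\le32\sqrt n\,\|u_T\|+\tfrac{16}3(1+\ln T)\le32\sqrt n\,\|u_T\|+27n^{1/4}.$$

On the other hand, (3) gives $H_{T_0}\ge T_0^5/(1280n^6)\ge194n^{1/4}$. For $T_0<T\le T_1$ it follows that $H_T\le64\sqrt n\,\|u_T\|$, that is,

$$H_T^4\le2^{24}n^2(H_T-H_{T-1}).$$

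Consequently $H_{T-1}^{-3}-H_T^{-3}\ge3(H_T-H_{T-1})/H_T^4\ge3/(2^{24}n^2)$. Summation gives

$$T_1-T_0\le\frac{2^{24}n^2}{3H_{T_0}^3}\le\frac{2^{24}}{3\cdot194^3}\,n^{5/4}<n^{5/4},$$

a contradiction. □

### 4.3 The twice-averaged procedure

Averaging game dynamics with suitable weights is a known route to acceleration [15]. Here the gain comes from summing (5).

**Theorem 4.5** *The twice-averaged MPBP in Algorithm 1 stops after at most $18n$ iterations.*

**Proof:** Suppose that it does not. For $T\le18n$ put

$$H_T=\sum_{K=1}^T\Big(\frac1n+\frac12\|u_K\|^2+\frac38D_K\Big).$$

The sum of (5) is $X_T+\sum_{K=1}^Ty_K\ge H_T\mathbf 1$. Since $X_T$ has a nonpositive entry, (3) gives $H_T\le4\sqrt n\,\|u_T\|+\sqrt{TD_T}$. By the Cauchy–Schwarz inequality,

$$H_T^2\le\Big(32n+\frac83T\Big)\Big(\frac12\|u_T\|^2+\frac38D_T\Big)\le80n\,(H_T-H_{T-1}).$$

Thus $1/H_{T-1}-1/H_T\ge1/(80n)$ for $9n<T\le18n$, and so $1/H_{9n}>9/80$. But $H_{9n}\ge9$ and $1/9<9/80$. □

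The Main Algorithm of [17] passes the output of one call to the next. Its bound of $O(nL)$ calls does not depend on this, because every call that returns a cut halves a scaling factor. Computing $P$ takes $O(n^3)$ time per call. This gives the following.

**Corollary 4.6** *Let $A$ be an integer matrix of bit size $L$, and start every call at $(\mathbf 1/n,0)$. Then the Main Algorithm of [17] needs $O(n^{4.25}L)$ operations with the MPBP, and $O(n^4L)$ with the twice-averaged MPBP.*

The second bound equals Chubanov's, but it needs no amortization.

## 5 A worst-case example

In this section $c$ and $C$ denote positive absolute constants, which may change from line to line. We fix a sufficiently large absolute constant $N$. The constants $c$, $C$ and those in $O(\cdot)$ do not depend on $N$.

For large $n$, choose an even integer $M$ with $N^2M^2\le n\le2N^2M^2$, and put

$$h=M^{-5/2}.$$

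The symbol $o(1)$ refers to $M\to\infty$ with $N$ fixed. For vectors, error terms are measured in the Euclidean norm. Iteration indices are always at most $1/h$.

### 5.1 A travelling pulse

We start from

$$f(\theta)=M^2\int_\theta^\pi\sin t\,\left(\frac{2\sin(Mt/4)}{M\sin(t/2)}\right)^4dt.$$

This is an even trigonometric polynomial of degree less than $M$. To account for the damping in Mirror-Prox, we put $f_k(\theta)=\mathbf E\,f(\theta+h\sqrt k\,Z)$, with $Z$ standard normal. Let $\omega(\theta)=(1+M|\theta|)^{-2}$, where $|\theta|$ is the distance from $\theta$ to $2\pi\mathbf Z$. Then

$$0\le f_k\le C\omega,\qquad f_k'\le0\ \text{ on }[0,\pi],\qquad -f_k'\ge cM\ \text{ on }\Big[\frac\pi{2M},\frac{2\pi}M\Big]. \tag{7}$$

For $k=0$ this holds because the quotient in the integral has modulus at most $\min(1,2\pi/(Mt))$ on $(0,\pi]$, and is at least $2/\pi$ for $t\le2\pi/M$.

For general $k$ we have $h\sqrt k\le M^{-5/4}$. The first property then follows from $\omega(\theta+t)\le\omega(\theta)(1+M|t|)^2$. The second follows from the maximum principle for the heat equation, since $f_k'$ vanishes at $0$ and $\pi$. For the third, Bernstein's inequality gives $\|f''\|_\infty\le CM^2$, so that $|f_k'-f'|\le CM^{3/4}$.

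We sample at the points $\theta_s=(s-\frac12)\pi/M$, $1\le s\le M$, and define $a^k,b^k\in\mathbf R^M$ by

$$a^k_s=f_k(\theta_s-kh)-f_k(\theta_s+kh),\qquad b^k_s=f_k(\theta_s-kh)+f_k(\theta_s+kh).$$

The vectors $(\cos j\theta_s)_s$, $0\le j<M$, form an orthogonal basis. The vectors $(\sin j\theta_s)_s$, $1\le j<M$, are orthogonal too, and for $j\ge1$ both kinds have squared norm $M/2$. Let $E$ be the matrix that maps $(\cos j\theta_s)_s$ to $j(\sin j\theta_s)_s$. Then $E\mathbf 1=0$ and $\|E\|\le M$. Finally, put

$$S=h\begin{bmatrix}0&E\\-E^T&0\end{bmatrix},\qquad R=\mathrm{Id}+S+S^2,\qquad s(k)=\Big\lfloor\frac{Mkh}\pi\Big\rfloor+2.$$

**Lemma 5.1**

*(a) $a^k,b^k\ge0$ and $\|a^k\|,\|b^k\|\le C$.*

*(b) $s\sum_{k<K}a^k_s\le CK$ for all $s$.*

*(c) $(Eb^k)_{s(k)}\ge cM$. If $kh\ge\pi/M$, then also $a^k_{s(k)}\ge c$.*

*(d) $\|R\|\le1$ and $R^k(0;b^0)=(a^k;b^k)+O(M^{-2})$.*

**Proof:** (a) By (7), $f_k(\theta)$ is a nondecreasing function of $\cos\theta$. Since $\cos(\theta_s-kh)\ge\cos(\theta_s+kh)$, we get $a^k\geq0$. The other claims follow from $0\le f_k\le C\omega$.

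(b) We have $a^k_s\le C\omega(\theta_s-kh)$. If $Kh\le\theta_s/2$, each term is at most $C/s^2$. Otherwise the sum is at most $C/(Mh)\le CK/s$.

(c) For $s=s(k)$ we have $\theta_s-kh\in(\frac\pi{2M},\frac{3\pi}{2M}]$ and $\theta_s+kh\le\pi$. Hence

$$(Eb^k)_s=-f_k'(\theta_s-kh)-f_k'(\theta_s+kh)\ge cM.$$

If $kh\ge\pi/M$, then $a^k_s\ge f_k(\frac{3\pi}{2M})-f_k(\frac{2\pi}M)\ge c$.

(d) For a trigonometric polynomial $F$ of degree less than $M$, let

$$\zeta(F)=\big((F(\theta_s)-F(-\theta_s))_s\,;\ (F(\theta_s)+F(-\theta_s))_s\big).$$

Checking sines and cosines shows that $S\zeta(F)=\zeta(-hF')$. Therefore

$$e^{k(S+S^2/2)}(0;b^0)=\zeta\big(f_k(\cdot-kh)\big)=(a^k;b^k).$$

The matrix $S$ is skew-symmetric, with $\|S\|\le M^{-3/2}$. So $R$ and $e^{S+S^2/2}$ have norm at most 1 and differ by $O(\|S\|^3)$. Their $k$-th powers differ by $O(k\|S\|^3)=O(M^{-2})$. □

### 5.2 The subspace

We partition the $n$ indices into $I=I_0\cup\dots\cup I_M$ and $J=J_0\cup\dots\cup J_M$, with

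$$|I_s|=\Big\lceil\frac{M^2}{s^2}\Big\rceil,\qquad |J_s|=\Big\lceil\big(\sqrt M+Mb^0_s\big)^2\Big\rceil\quad(s\ge1),\qquad |J_0|=M^2.$$

All blocks except $I_0$ together contain $O(M^2)$ indices. So $|I_0|/n$ and $\rho:=|I|/n$ are as close to 1 as we wish if $N$ is large.

Let $\chi_s$, $\psi_s$ and $\phi_0$ be the indicator vectors of $I_s$, $J_s$ and $I$, normalized to length 1. With $q_s=\phi_0^T\chi_s$, put

$$\phi_s=\chi_s-\frac{q_s}{1+q_0}(\phi_0+\chi_0),\qquad1\le s\le M.$$

Then $\phi_0,\dots,\phi_M$ is an orthonormal basis of the vectors that vanish on $J$ and are constant on each block. Let $\Phi=[\phi_1,\dots,\phi_M]$ and $\Psi=[\psi_0,\dots,\psi_M]$. For $\xi\in\mathbf R^M$, with the convention $\xi_0=0$, we have

$$(\Phi\xi)_i=\frac{\xi_s}{\sqrt{|I_s|}}+O\Big(\frac{\|\xi\|}{NM}\Big)\quad(i\in I_s). \tag{8}$$

Here $s/(2M)\le1/\sqrt{|I_s|}\le s/M$ for $s\ge1$.

We take for $\mathcal L$ the range of

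$$W=[\phi_0,\Phi]\,B+\Psi(\mathrm{Id}-B^TB)^{1/2},\qquad B=\begin{bmatrix}M^{-2}&0\\0&-2hE\end{bmatrix}.$$

Note that $\|B\|\le2M^{-3/2}$ and $W^TW=\mathrm{Id}$, so $P=WW^T$. For $u=W(\beta_0;\beta)$ we have

$$u=\bar u\,\mathbf 1-2h\,\Phi E\beta\ \text{ on } I,\qquad\text{where }\ \bar u=\frac{\beta_0}{M^2\sqrt{|I|}}. \tag{9}$$

### 5.3 The iterates

In the rest of this section we multiply all iterates by $n$. Thus $y_0=\mathbf 1$, and the projections are onto $n\Delta$ and $n\mathcal B$. All iterates are constant on each block.

**Lemma 5.2** *The projections onto the ball are inactive. On $I_s$, the entries of $\hat y_k$ lie between $\frac14$ and $2+sa^k_s$, where $a^k_0=0$. If $u=W(\beta_0;\beta)$ is $\hat u_k$, or $u_k$ with $k\ge1$, then for some $\mu\in[\frac12,1]$,*

$$\bar u\le M^{-2}+2kM^{-4},\qquad\big\|\beta-\mu(Mb^k+\sqrt M\,\mathbf 1)\big\|\le1. \tag{10}$$

**Proof:** *The first three iterations.* Replace $B$ by $0$ for the moment. Then the iterates are constant on $I$ and on $J$, and the $u$-iterates vanish on $I$. Their values on $J$ obey

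$$\hat y=(y-\tfrac\rho2u)^+,\quad\hat u=u+\tfrac12y,\quad y_{\rm new}=(y-\tfrac\rho2\hat u)^+,\quad u_{\rm new}=u+\tfrac12\hat y.$$

In the limit $\rho=1$ the values are as follows.

| $k$ | $y_k$ | $u_k$ | $\hat y_k$ | $\hat u_k$ |
|---|---|---|---|---|
| 0 | 1 | 0 | 1 | 1/2 |
| 1 | 3/4 | 1/2 | 1/2 | 7/8 |
| 2 | 5/16 | 3/4 | 0 | 29/32 |
| 3 | $(-9/64)^+$ | 3/4 | | |

The values $\hat u_0=u_1=\frac12$ do not depend on $\rho$. So for $\rho$ near 1, the nonzero $u$-values lie in $[\frac12,1]$, the value of $u_3$ is at most $\frac45$, and $y_3$ is truncated to zero with a fixed margin. On $I$, the $y$-iterates lie in $[1,1/\rho]$.

Restoring $B$ changes $P$ by $O(M^{-3/2})$. It therefore changes these iterates by $O(M^{-3/2}\sqrt n)=o(1)$. The projection of a vector $z$ onto $n\Delta$ is $(z+\lambda\mathbf 1)^+$, where $\lambda$ is a 1-Lipschitz function of $z$ in the maximum norm. Hence the true $y_3$ also vanishes on $J$.

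The definition of $|J_s|$ gives

$$\big(\sqrt{|J_s|}\big)_{s\ge1}=Mb^0+\sqrt M\,\mathbf 1+\eta,\qquad 0\le\eta_s\le\frac1{2\sqrt M},$$

so $\|\eta\|\le\frac12$. Each of the nonzero $u$-iterates above therefore has

$$\beta_0=\mu M+o(1),\qquad\beta=\mu(Mb^0+\sqrt M\,\mathbf 1+\eta)+o(1),$$

where $\mu$ is its value on $J$ for $B=0$. Lemma 5.1(d) gives $Mb^k=Mb^0+o(1)$ for $k\le3$. This proves the claims for these iterates.

*The later iterations.* We first compute the iterates under the assumption that all further projections onto the simplex have support $I$ and that the ball is inactive. We then verify the assumption.

Write $y_k=n|I|^{-1/2}\phi_0+\Phi\xi$ and $u_k=W(\beta_0;\beta)$, and let $\zeta_k=(\xi;\beta)$. Define $\hat\zeta_k$ likewise. For $k\ge3$, Algorithm 1 becomes

$$\hat\zeta_k=(\mathrm{Id}+S)\zeta_k,\qquad\zeta_{k+1}=\zeta_k+S\hat\zeta_k=R\zeta_k.$$

In passing from $u_k$ to $\hat u_k$ or to $u_{k+1}$, the number $\beta_0$ grows by $n/(2M^2\sqrt{|I|})\le N/M$. Thus $M/3\le\beta_0\le2M+kN/M$, which gives the bound for $\bar u$.

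From now on $\mu\le\frac45$ is the value belonging to $u_3$. We have $\zeta_3=\mu(0;Mb^0+\sqrt M\,\mathbf 1+\eta)+o(1)$, $S(0;\mathbf 1)=0$ and $M\|S\|=o(1)$. So Lemma 5.1(d) shows that $\zeta_k$ and $\hat\zeta_k$ are both of the form

$$\mu\big(Ma^k;\ Mb^k+\sqrt M\,\mathbf 1\big)+r,\qquad\|r\|\le\tfrac25+o(1)\le\tfrac12. \tag{11}$$

By (8) and Lemma 5.1(a), the entries of $y_k$ and $\hat y_k$ on $I_s$ lie between $\frac12-C/N\ge\frac14$ and $2+sa^k_s$.

Since $b^k\ge0$ and $\|B\|^2\|\beta\|=o(1)$, the entries of $u_k$ and $\hat u_k$ on $J$ are at least $cM^{-1/2}$. This exceeds $\bar u\le3M^{-3/2}$. Hence, for $u=u_k$ and for $u=\hat u_k$, the vector $y_k-\gamma u+\gamma\bar u\mathbf 1$ is negative on $J$, and positive with sum $n$ on $I$. Its positive part is therefore the projection onto the simplex, as assumed. Finally, $\|u\|\le CNM^{3/2}<n$. So the assumption holds, by induction on $k$. □

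**Theorem 5.3** *There is a constant $c_1>0$ with the following property. For every sufficiently large $n$ there is an integer matrix $A$ with $n$ columns on which the MPBP in Algorithm 1 performs at least $c_1n^{5/4}$ iterations.*

**Proof:** We show that all three tests fail for $1\le K\le c_0/h$, where $c_0$ is a small absolute constant.

*The test $PY_K>0$.* Let $u$ be as in Lemma 5.2, and let $s=s(k)$ and $i\in I_s$. By (10) and Lemma 5.1, $(E\beta)_s\ge cM^2$ and $\|E\beta\|\le CM^2$. For large $N$, (8) then gives $(\Phi E\beta)_i\ge cMs$. Since $kM^{-4}\le\pi sM^{-5/2}$, we obtain from (9)

$$u_i\le M^{-2}+2kM^{-4}-cM^{-3/2}s<0. \tag{12}$$

In particular, $PY_K=u_K$ has a negative entry.

*The test $U_K>0$.* If $Kh\le\pi/M$, then $s(k)=2$ for all $k<K$. By (12), $U_K$ is negative on $I_2$.

Now let $Kh>\pi/M$, and let $\hat\beta^k$ be the $\beta$-part of $\hat u_k$. For $k\ge3$, the vector $hE\hat\beta^k$ is the increment of $\xi$. For $k<3$ it is $o(1)$. So (11) gives

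$$\sum_{k<K}hE\hat\beta^k=\mu Ma^K+O(1).$$

Let $s=s(K)$ and $i\in I_s$. By (8), (9), (10) and Lemma 5.1(c),

$$U_{K,i}\le KM^{-2}+K^2M^{-4}-cs=(M^{-1/2}+Kh)\,MKh-cs.$$

Since $MKh\le\pi s$, this is negative if $c_0$ is small.

*The test for a cut.* Let $v=QY_K=Y_K-u_K$. By (9), the entries of $u_K$ on $I$ are $o(1)$. Lemmas 5.1(b) and 5.2 therefore give

$$K/10\le v_i\le CK\qquad(i\in I).$$

The vector $v$ is constant on each block, and $W^Tv=0$ reads

$$(\mathrm{Id}-B^TB)^{1/2}\Psi^Tv=-B^T[\phi_0,\Phi]^Tv.$$

This implies $\|v_J\|\le2\|B\|\,\|v_I\|=o(1)K$, so that $\|v\|_\infty\le CK$. The first component of the same equation gives

$$\|v^-\|_1\ge-M\psi_0^Tv\ge M^{-1}\phi_0^Tv\ge NK/20.$$

Also $\|v^+\|_1\ge|I|K/10$. For large $N$, both $\|v^+\|_1$ and $\|v^-\|_1$ exceed $\|v\|_\infty$. Hence $\sigma(v)>1$, and not even a weak cut is available.

These are finitely many strict inequalities between continuous functions of $P$. They persist when $\mathcal L$ is replaced by a nearby rational subspace, which is the null space of an integer matrix. Since $1/h=M^{5/2}=\Theta(n^{5/4})$, the theorem follows. □

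## 6 Lower bounds for any Basic Procedure

We now allow real matrices $A$, and arbitrary procedures that know $n$ and learn about $A$ only through exact products $y\mapsto Py$.

Call $A$ *cut-free* if $\max\{x_k:x\in\mathcal L\cap[0,1]^n\}=1$ for every $k$. Then the average of $n$ maximizers solves (1), and no cut is valid. A BP must report case (i) for a cut-free matrix, and must not report it for an infeasible one. We show that these two classes are hard to distinguish.

**Lemma 6.1** *If $\|v^-\|_1\ge\|v\|_\infty$ for all $v\in\mathcal L^\perp$, then $A$ is cut-free.*

**Proof:** By linear programming duality, the maximum of $x_k$ equals the minimum of $\mathbf 1^T(e_k-v)^+$ over $v\in\mathcal L^\perp$. This expression is at least 1 if $v_k\le0$. Otherwise it is at least $1-v_k+\|v^-\|_1\ge1$. □

Below, $n$ is large and $(I,J)$ is a partition of the indices with $|I|=\lfloor n/2\rfloor$. We regard $\mathbf R^I$ and $\mathbf R^J$ as subspaces of $\mathbf R^n$.

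### 6.1 Deterministic procedures

The proof uses a resisting oracle with a telescoping chain, as in [9]. The bound in [9] requires more than $t^2$ rows for $t$ products. To reach $t=\Omega(n)$, we keep the chain inside a cube by a vertex argument in the style of [2]. We must also exclude all cuts.

**Theorem 6.2** *Every deterministic BP for real matrices that accesses $A$ only through products with $P$ needs $\Omega(n)$ products in the worst case.*

**Proof:** Let $t=\lfloor\varepsilon n\rfloor$ for a small constant $\varepsilon$. After the $l$-th query $y^l$ we choose unit vectors $\phi_l\in\mathbf R^I$ and $\psi_l\in\mathbf R^J$. Both are orthogonal to $\mathbf 1$, to $y^1,\dots,y^l$, and to all earlier $\phi_j$ and $\psi_j$. This imposes at most $2l$ equations on each.

*Choice of $\phi_l$.* Put $p_0=\mathbf 1_I$ and $p_l=p_{l-1}+\phi_l$. We keep $p_l$ in $[0,2]^I$. The vectors $\phi$ that satisfy the equations and $p_{l-1}+\phi\in[0,2]^I$ form a polytope containing $0$. At a vertex, at least $|I|-2l$ entries of $p_{l-1}+\phi$ are $0$ or $2$. There

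$$l-1+\|\phi\|^2=\|p_{l-1}+\phi-\mathbf 1_I\|^2\ge|I|-2l.$$

So $\|\phi\|\ge1$, and we can take $\phi_l=\phi/\|\phi\|$.

*Choice of $\psi_l$.* With $\Psi=[\psi_1,\dots,\psi_t]$, we ensure that

$$\|\Psi\alpha\|_1\ge9\|\alpha\|_1\quad\text{for all }\alpha\in\mathbf R^t. \tag{13}$$

The unit sphere in $\mathbf R^d$ has a $\frac14$-net of size at most $9^d$. The norm of a matrix is at most twice the maximum of its bilinear form on two such nets [14, Section 4.4]. Let $\mathcal N$ consist of the pairs $(x,\alpha)$, where $\alpha$ runs through a net in $\mathbf R^t$ and $x$ through nets in all coordinate subspaces of dimension $36t$. For small $\varepsilon$,

$$|\mathcal N|\le\binom n{36t}9^{37t}\le e^{n/96}.$$

The admissible $\psi_l$ form the unit sphere of a subspace of dimension at least $n/3$. A uniformly random one satisfies $\mathbf E\,e^{\lambda x^T\psi_l}\le e^{3\lambda^2/(2n)}$ for unit $x$ and real $\lambda$. Hence we can choose $\psi_l$ so that

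$$\sum_{(x,\alpha)\in\mathcal N}\exp\sum_{j\le l}\Big(\frac n{12}\alpha_jx^T\psi_j-\frac n{96}\alpha_j^2\Big)$$

does not increase with $l$. At $l=t$ this gives $x^T\Psi\alpha\le\frac14$ on $\mathcal N$.

So for every $\alpha$, the $36t$ entries of $\Psi\alpha$ of largest modulus have norm at most $\frac12\|\alpha\|$. The other entries have modulus at most $\|\alpha\|/(12\sqrt t)$, and their squares sum to at least $\frac34\|\alpha\|^2$. Thus $\|\Psi\alpha\|_1\ge9\sqrt t\,\|\alpha\|$, which implies (13).

*The two matrices.* The vectors

$$g_1=\mathbf 1_I+\frac{\phi_1+\psi_1}2,\qquad g_l=\frac{\phi_{l-1}-\psi_{l-1}}2+\frac{\phi_l+\psi_l}2\ \ (2\le l\le t),\qquad g_{t+1}=\frac{\phi_t-\psi_t}2$$

are pairwise orthogonal, and $g_j^Ty^l=0$ for $j>l$. We answer the $l$-th query by projecting $y^l$ onto the orthogonal complement of $g_1,\dots,g_l$. These answers are correct both for the matrix $A_0$ with rows $g_1,\dots,g_{t+1}$ and for the matrix $A_1$ with rows $g_1,\dots,g_t$.

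The rows of $A_0$ add up to $p_t$, which is nonnegative and nonzero. So (1) is infeasible for $A_0$.

The row space of $A_1$ is spanned by the vectors $g_1+\dots+g_l=\frac12(p_{l-1}+p_l+\psi_l)$, $l\le t$. A combination $v$ with coefficient vector $\alpha$ has $\|v\|_\infty\le2\|\alpha\|_1$. Its part $v_J=\frac12\Psi\alpha$ has sum zero, so (13) gives $\|v^-\|_1\ge\frac94\|\alpha\|_1$. By Lemma 6.1, $A_1$ is cut-free. □

### 6.2 Randomized procedures

Here we hide a random subspace and condition on the queries, as is done for Wishart matrices in [3].

**Theorem 6.3** *Suppose that a randomized BP accesses $A$ only through products with $P$, and is correct with probability at least $\frac23$ for every real matrix $A$. Then it needs $\Omega(n/\sqrt{\log n})$ products in the worst case.*

**Proof:** Let $t=\lfloor\varepsilon^2n/\sqrt{\ln n}\rfloor$ and $\kappa=(\ln n)^{-1/4}$, with $\varepsilon$ a small constant. Choose unit vectors $\phi_0,\dots,\phi_t\in\mathbf R^I$ with sum zero, disjoint supports and entries $O(\sqrt{t/n})$.

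By Kashin's theorem [8], $\mathbf R^J$ has a subspace of dimension $\lfloor|J|/2\rfloor$ on which $\|x\|_1\ge c\sqrt n\,\|x\|$, with $c>0$ absolute. In this subspace choose orthonormal $\psi_0,\dots,\psi_t$ with sum zero. Put $\Phi=[\phi_1,\dots,\phi_t]$, $\Psi=[\psi_1,\dots,\psi_t]$ and $w^\pm=(\phi_0\pm\psi_0)/\sqrt2$.

Let $G,H\in\mathbf R^{t\times k}$ and $g\in\mathbf R^k$ have independent standard normal entries. We let $\mathcal L^\perp$ consist of all vectors

$$v=\alpha_0(\mathbf 1_I+\kappa w^+)+\Phi G\alpha+\Psi H\alpha+(g^T\alpha)w^-,\qquad\alpha_0\in\mathbf R,\ \alpha\in\mathbf R^k.$$

Then $\|v_J\|^2=\|H\alpha\|^2+\frac12(\kappa\alpha_0-g^T\alpha)^2$.

*The case $k=t+1$.* Take $\alpha_0=1$, and solve $H\alpha=0$, $g^T\alpha=\kappa$. Then $v_J=0$. The vector $\alpha$ is independent of $G$, and $\|\alpha\|=\kappa/|Z|$ with $Z$ standard normal. So with probability at least $0.9$, all entries of $v_I$ are

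$$1+O\big(\kappa\sqrt{t\ln n/n}\big)=1+O(\varepsilon)>0,$$

and (1) is infeasible.

*The case $k=t-2$.* By the inverse Wishart mean, the pseudoinverse $H^\dagger$ has expected squared Frobenius norm $k/(t-k-1)=t-2$. We apply Markov's inequality and Gaussian concentration. With probability at least $0.9$, we get $\|g^TH^\dagger\|=O(\sqrt t)$, and all rows of $GH^\dagger$ have norm $O(\sqrt{t\ln n})$. Since $\alpha=H^\dagger H\alpha$, every $v\in\mathcal L^\perp$ then satisfies

$$|g^T\alpha|+\kappa|\alpha_0|=O(\sqrt t)\,\|v_J\|,\qquad\|G\alpha\|_\infty=O(\sqrt{t\ln n})\,\|v_J\|.$$

Consequently

$$\|v\|_\infty=O\big(\sqrt t/\kappa+t\sqrt{\ln n/n}\big)\|v_J\|=O(\varepsilon\sqrt n)\,\|v_J\|.$$

As $\|v^-\|_1\ge\frac c2\sqrt n\,\|v_J\|$, the matrix is cut-free for small $\varepsilon$.

*The two cases are indistinguishable.* The random part of $\mathcal L^\perp$ is a uniformly distributed $k$-dimensional subspace $\mathcal E$ of a fixed space of dimension $d=2t+1$. This space is orthogonal to $\mathbf 1_I+\kappa w^+$. So a product with $P$ amounts to one projection onto $\mathcal E$.

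After $j$ projections, the span of the queries and answers is invariant under the projection, whose action on it is known. We may therefore assume that the next query $y$ is a unit vector orthogonal to this span. Almost surely the span has dimension $2j$. By rotational invariance, the rest of $\mathcal E$ is a uniform $(k-j)$-dimensional subspace of its complement.

The answer is thus $\beta y+\sqrt{\beta(1-\beta)}\,w$. Here $\beta$ has the Beta distribution with parameters $(k-j)/2$ and $(d-k-j)/2$. The unit vector $w$ is independent of $\beta$, and its law does not depend on $k$.

In our two cases the parameters differ by $(\frac32,-\frac32)$. Since $(\ln\Gamma)''(x)=O(1/x)$ for $x\geq1$, the Kullback–Leibler divergence of the two Beta laws is $O(1/t)$ for $j\le t/2$. Now apply the chain rule and Pinsker's inequality. For a small constant $\varepsilon'$, the transcripts of $\varepsilon't$ products have total variation distance at most $0.1$.

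But a correct BP reports case (i) with probability at least $0.6$ for $k=t-2$, and with probability at most $0.1+\frac13<0.5$ for $k=t+1$. □

## 7 Conclusions

Started at the centers with step size $\frac12$, the MPBP has worst-case complexity $\Theta(n^{5/4})$. In the example it is delayed by a moving peak, which keeps the primal candidate from being positive but never stays long enough to give a cut. One additional running sum removes this obstacle. The resulting BP is optimal, up to a constant factor, among deterministic procedures that only multiply by $P$.

Our bounds concern a single call. They do not cover the warm starts used in [17], and the lower bounds do not exclude savings across calls. We have not optimized the constants or tested the second averaging numerically. Whether the factor $\sqrt{\log n}$ in Theorem 6.3 can be removed is left open.
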